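# A conditional renewal theorem for on-line changepoint inference

Claude

*Autonomous unpublished manuscript*

**Summary.** On-line algorithms for Bayesian changepoint models limit their cost by discarding information, and rely on the filter to forget what was lost. We show that, when the data follow the model, forgetting can be guaranteed from the prior on segment lengths alone. Suppose that segments are independent, share a common law and have bounded lengths. Then the filter forgets its initial condition for every likelihood if and only if the length distribution is aperiodic, and it does so at an exponential rate that is free of the likelihood. The corresponding statement for hidden Markov models is false. We also prove forgetting, uniformly over likelihoods, for priors of finite mean that allow all sufficiently long segments. For both classes a periodically restarted filter attains any given mean error at constant cost per observation, uniformly over time and over likelihoods. By contrast, for a class of power law priors and every small threshold, there are likelihoods for which stratified rejection control has average error arbitrarily close to 1.

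*Keywords*: Filter stability; Minimum segment length; Non-commutative factorization; Particle filtering; Rejection control; Renewal theory

## 1. Introduction

The posterior distribution of the most recent changepoint can be updated exactly as each observation arrives (Fearnhead and Liu, 2007; Adams and MacKay, 2007). The number of candidates can grow without bound, so in practice they are pruned, resampled or merged; see Yang *et al.* (2026) for a recent method. Fearnhead and Liu (2007) bounded the error of a single resampling step. They also noticed that errors may build up, because a deleted candidate never returns. Whether a filter of bounded cost can stay accurate indefinitely depends on a more basic question: do changepoint filters forget?

With uninformative data the answer is the renewal theorem of Erdős *et al.* (1949): an aperiodic renewal process of finite mean forgets how it started. Conditioning on data can destroy such a property. Kaijser (1975) found an ergodic finite Markov chain whose filter remembers its initial condition for ever (see also Chigansky and van Handel (2010)). Existing positive results avoid this in one of two ways.

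(a) They restrict the likelihood. A strictly positive observation density suffices for a suitably ergodic process (van Handel, 2009a; Tong and van Handel, 2012), but gives no rate that is free of the likelihood, as adding a little noise to Kaijser's example shows. The time uniform bounds of Del Moral and Gerber (2026) also use properties of the likelihood.

(b) They require the hidden chain to contract in one step (Boyen and Koller, 1998; McDonald and Yüksel, 2020; González *et al.*, 2026). The result of Boyen and Koller allows any likelihood and covers geometric segment lengths. One-step contraction is lost as soon as the prior has a minimum segment length, or a hazard that tends to 0.

Our main result is that changepoint models need neither restriction. For independent segments with a common law, it covers every aperiodic prior of bounded support, and every prior of finite mean that allows all sufficiently long segments. The bounds depend only on the prior. They are the same in every dimension, at every noise level and for degenerate likelihoods.

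The hard case is a prior of bounded support, such as one that allows only lengths 100 and 137. Two segmentations can then interleave for ever without a time at which both could have a changepoint. We show that equally good explanations of the data cannot do this. If two initial conditions give the same law to the data, then the generating polynomial of a segment factorizes in non-commuting variables. We show that any such factorization comes from a single word with repeats, and finish with the theorem of Fine and Wilf (1965). The link between synchronization and factorization comes from the theory of codes (Reutenauer, 1985; Berstel *et al.*, 2010).

Section 2 defines the models. Section 3 states the forgetting theorem, uses it to build a filter of constant cost, and shows that resampling alone can fail. Section 4 gives examples that explain the assumptions, and Section 5 lists what remains open. Proofs are in the appendices.

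## 2. Models and notation

Segment lengths are independent with mass function $g$ and support $S\subset\{1,2,\ldots\}$. Write $\bar G(j)=\sum_{l\geq j}g(l)$, and let $h(j)=g(j)/\bar G(j)$ be the hazard. Put $h_*=\inf_{j\in S}h(j)$.

The *age* $X_t$ is the number of observations so far in the current segment, so the most recent changepoint is at $t-X_t$. Given all ages and observations up to time $t$, we have $X_{t+1}=1$ with probability $h(X_t)$, and otherwise $X_{t+1}=X_t+1$. Then $Y_{t+1}$, which takes values in a standard Borel space $E$, is drawn from a kernel that may depend on $t$, on $X_{t+1}$ and on all earlier observations. We call this family of kernels the *likelihood*.

The likelihood is *homogeneous* if the kernel depends only on the age and the earlier observations in the same segment. Segments are then independent, and the first $j$ observations of a segment have a law $\mu_j$ that is the marginal of $\mu_{j+1}$. This holds whenever each segment draws a model and its parameters afresh from a common prior, and these alone determine the law of its data. Regression on calendar time, and autoregression across changepoints, give likelihoods that are not homogeneous.

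We use one of two conditions.

*Condition 1.* The set $S$ is finite with greatest common divisor 1, and the likelihood is homogeneous.

*Condition 2.* The mean of $g$ is finite. For some $\ell$, the set $S$ contains $\ell$ consecutive integers, and successive elements of $\{0\}\cup S$ differ by at most $\ell$. The likelihood is arbitrary.

Condition 2 holds for any prior of finite mean whose support contains all large integers. Poisson and negative binomial priors, with or without a minimum length, satisfy it with $h_*>0$.

To discuss initial conditions, fix any history of observations and call the present time 0. We consider only ages $j$ that have $\bar G(j)>0$ and do not exceed the length of the history. For a finite signed measure $\sigma$ on such ages, let $\sigma Q_n$ be the induced signed measure of $(Y_{1:n},X_n)$, and let $\sigma D_n$ be that of $Y_{1:n}$. The norm $\|\cdot\|$ is total absolute mass, and $d_{\rm TV}(\pi,\lambda)=\|\pi-\lambda\|/2$. Because $(Y_{1:n},X_n)$ is a Markov chain, $\|\sigma Q_n\|$ is non-increasing in $n$. Clearly $\|\sigma D_n\|$ is non-decreasing.

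A finite mean makes the age tight. If the process starts at a changepoint then $\Pr(X_t=j)\leq\bar G(j)$. If it starts from an age at most $J$, where $\bar G(J)>0$, then for $J'\geq J$

$$\sup_t\Pr(X_t>J')\leq \bar G(J'+1)/\bar G(J)+\sum_{j>J'}\bar G(j). \tag{1}$$

## 3. On-line inference

### 3.1. Exact filtering

Let $\pi_n$ be the conditional law of $X_n$ given $Y_{1:n}$ when $X_0$ has law $\pi$. Let $\lambda_n$ be the result of the same recursions started from $\lambda$, defined arbitrarily if all weights vanish. Write $E_\pi$ for expectation when the data are generated from $\pi$, and $\chi^2(\pi,\lambda)=\sum_j\pi(j)^2/\lambda(j)-1$.

*Theorem 1.* Assume condition 1 or condition 2, and let $\pi\ll\lambda$.

(a) If $h_*>0$, as is always so for finite $S$, there are $B<\infty$ and $\rho<1$, depending only on $g$, such that

$$E_\pi\, d_{\rm TV}(\pi_n,\lambda_n)\leq B\rho^n\,\chi^2(\pi,\lambda)^{1/2}.$$

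(b) For each $J$ there is a sequence $\varepsilon_n\downarrow0$, depending only on $g$ and $J$, such that for $\lambda$ supported on $\{1,\ldots,J\}$

$$E_\pi\, d_{\rm TV}(\pi_n,\lambda_n)\leq \varepsilon_n\max_j\{\pi(j)/\lambda(j)\}.$$

A periodic prior never forgets its phase when the data are uninformative. So for finite $S$, aperiodicity is necessary and sufficient for forgetting under every homogeneous likelihood.

Theorem 1 follows from a linear inequality. It says that initial conditions which make similar predictions must come to agree about the changepoints.

*Theorem 2.* Assume condition 1 or condition 2. For each $\varepsilon>0$ and $J$ there are $n$ and $b$, depending only on $g$, $\varepsilon$ and $J$, such that

$$\|\sigma Q_n\|\leq\varepsilon\|\sigma\|+b\|\sigma D_n\| \tag{2}$$

for every history and every signed measure $\sigma$ on ages at most $J$. If $h_*>0$ we can take $J=\infty$. Under condition 2 we can take $b=3$.

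Theorem 2 is proved in Appendix A under condition 1 and in Appendix B under condition 2. Theorem 1 is deduced in Appendix C. Inequality (2) is a version of detectability in the sense of van Handel (2009b), with constants that do not involve the likelihood.

### 3.2. Approximate filtering

From now on the process starts with a changepoint at time 0, and $\pi_t$ is its exact filter.

#### 3.2.1. *Restarting*

Forgetting allows us to limit the memory of the filter, an idea that goes back at least to Jazwinski (1968). Choose integers $J\leq W$ with $\bar G(J)>0$.

*Step 1*: at time 0 start a copy of the exact filter.

*Step 2*: at each of the times $W,2W,\ldots$ start a further copy, with equal weights on the ages $1,\ldots,J$.

*Step 3*: update each copy by the exact recursions, and discard it when it is $2W$ steps old. Report the oldest remaining copy as $\hat\pi_t$.

At most two copies are held, each with at most $J+2W$ particles.

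*Theorem 3.* Assume condition 1 or condition 2. For every $\varepsilon>0$ there are $J$ and $W$, depending only on $g$ and $\varepsilon$, such that

$$\sup_t E\,d_{\rm TV}(\pi_t,\hat\pi_t)\leq\varepsilon .$$

If $h_*>0$, both can be taken to be $O\{\log(1/\varepsilon)\}$ as $\varepsilon\to0$.

The proof is in Appendix C. The logarithmic order cannot be improved in general. With constant hazard $p$ and uninformative data, any approximation with $N$ particles has error at least $(1-p)^N$ in the limit of large $t$.

#### 3.2.2. *Resampling*

The stratified rejection control (SRC) algorithm of Fearnhead and Liu (2007) has a threshold $\alpha$. After each update, particles of weight at least $\alpha$ are kept. A particle of weight $w<\alpha$ survives with probability $w/\alpha$ and is then given weight $\alpha$. Survivors are chosen by one systematic pass through the ordered particles, so the total weight stays within $\alpha$ of 1. The weights are then normalized.

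Each step changes the filter by at most $\alpha/(1-\alpha)$ in Kolmogorov–Smirnov distance. Let ${\rm KSD}_t$ be that distance between the SRC filter and $\pi_t$.

*Theorem 4.* Suppose that $g$ has finite mean and that $0<h(j)\leq\min(1/2,a/j)$ for some $a$ and all $j$. Then $\Delta=\sup_j\bar G(j)/\bar G(8j)$ is finite. For every $0<\alpha\leq1/(4\Delta)$ and $\varepsilon>0$, there are a homogeneous likelihood on three symbols and a horizon $n$ such that

$$\frac1n\sum_{t=1}^nE({\rm KSD}_t)>1-\varepsilon .$$

The proof is in Appendix D. An example is $h(j)=2/(j+3)$, for which $\bar G(j)=6/\{(j+1)(j+2)\}$ and every $\alpha\leq1/256$ is covered. These priors satisfy condition 2. Thus the exact filter forgets uniformly over likelihoods, and restarting is uniformly accurate, but SRC does not become uniformly accurate as $\alpha\to0$.

## 4. Examples

Two examples show which features of a changepoint model are responsible for theorem 1 when $S$ is finite.

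The first concerns independence between segments. Let $S=\{a,\ldots,a'\}$ with $a<a'\leq2a-2$. Set $Y_t=1$ if $X_t\in\{1,a\}$ and at least $a$ steps have passed since the last 1, and set $Y_t=0$ otherwise. This likelihood looks back across changepoints, so it is not homogeneous. Suppose that a 1 has just been seen.

(a) If the age is 1, then every later 1 is emitted at age 1, because at age $a$ only $a-1$ steps have passed.

(b) If the age is $a$, then every later 1 is emitted at age $a$, because at age 1 at most $a'-a+1<a$ steps have passed.

In both cases the gaps between 1s are independent with law $g$. The data cannot separate the cases, and the filter never forgets their initial odds. If instead $a'\geq2a-1$, condition 2 holds with $\ell=a$. So a prior with support $\{a,\ldots,a'\}$, $a<a'$, always gives forgetting for homogeneous likelihoods, and gives it for all likelihoods exactly when $a'\geq2a-1$.

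The second example concerns the assumption that the hazard depends only on the age. Let each segment consist of two independent words, each equally likely to be 0 or 10. Segments are independent and identically distributed, and their lengths 2, 3 and 4 are aperiodic. Starting at the beginning of a segment and starting between its two words give the same law to the data, yet the two resulting segmentations never share a changepoint. Here the contents of a segment carry information about its length.

## 5. Discussion

For homogeneous likelihoods, theorems 1 and 3 cover every prior of finite mean whose support is an interval with at least two points. In these models the memory that is sufficient for accurate on-line inference can be fixed before the likelihood is chosen. Theorem 4 shows that a bound on the error of each resampling step is no substitute for a way of restoring lost candidates.

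There are three limitations. The bounds are averages over data from the model, and say nothing about misspecification. Under condition 1 the constants come from a compactness argument and are not explicit. Finally, we have not settled the case of homogeneous likelihoods with an infinite aperiodic support that fails condition 2. The proof in Appendix A uses the longest segment in an essential way.

## Appendix A: Proof of theorem 2 under condition 1

### A.1. Polynomials

Let $K=\max S$. A *polynomial* is a finite sum $F=\sum_iF_i$, where $F_i$ is a signed measure on $E^i$ and $F_0$ is a scalar. Multiplication is the product of measures, coordinates being concatenated. We put $\|F\|=\sum_i\|F_i\|$. A polynomial with $F_0=1$ has an inverse as a formal series. We write $[\,\cdot\,]_m$ for the marginal on the first $m$ coordinates.

Set $\mu_0=1$, $\Gamma=\sum_lg(l)\mu_l$ and $H=(1-\Gamma)^{-1}$. The law $\nu$ of the infinite data sequence after a changepoint satisfies $(1-\Gamma)\nu=0$.

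Given $\sigma$, let $P_i$ be the signed measure of the next $i$ observations on the event that exactly $i$ more belong to the current segment. Then $\deg P<K$ and $\|P\|\leq\|\sigma\|$. Also

$$\sigma D_t=[P\nu]_t,\qquad \|\sigma Q_t\|=\sum_{j=1}^K\bar G(j)\,\|(PH)_{t-j}\|\quad(t\geq K).$$

Suppose that the theorem, with $J=\infty$, fails for some $\varepsilon$. For each $n\geq K^2$ take a likelihood, a history and a $\sigma$ of norm 1 that violate inequality (2) with $b=n$. By monotonicity,

$$\|[P\nu]_{K^2}\|<1/n,\qquad \sum_{j=1}^K\|(PH)_{t-j}\|>\varepsilon\quad(K\leq t\leq n). \tag{3}$$

Replacing each observation by its cell in a finite partition of $E$ preserves products and marginals. If the partition is sufficiently fine it also preserves these finitely many strict inequalities. So we may take $E$ to be finite, with size depending on $n$.

We now let $n\to\infty$, passing to subsequences as needed. We write $F\approx F'$ if $\|F-F'\|\to0$. The aim is to contradict the second part of expression (3) for a large fixed $t$.

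### A.2. Factorization

For $0\leq k<K$ let

$$\beta_k=\min\{\|[F\nu]_{(k+1)K}\|:\deg F\leq k,\ \|F\|=1\}.$$

Then $\beta_0=1$. Expression (3) gives $\|P\|>\varepsilon/K$, and hence $\beta_{K-1}\to0$. Take a subsequence on which every $\beta_k$ converges, and let $k\geq1$ be the least index with limit 0. Eventually $\beta_{k-1}\geq\beta$ for some $\beta>0$.

Suppose that all terms of $F$ have degrees in $\{i,\ldots,i+k-1\}$, where $i\leq K$. Then $F=\sum_{y\in E^i}yF^y$ with $\deg F^y<k$, and so

$$\|[F\nu]_{(k+1)K}\|=\sum_y\|[F^y\nu]_{(k+1)K-i}\|\geq\beta\|F\|. \tag{4}$$

Let $F$ attain $\beta_k$. Applying inequality (4) to $F-F_0$ gives $\beta(1-|F_0|)\leq|F_0|+\beta_k$. Thus $U=F/F_0$ has bounded norm, $U_0=1$ and $[U\nu]_{(k+1)K}\approx0$.

Let $R$ be the part of the series $(1-\Gamma)U^{-1}$ of degree at most $K-k$. It has bounded norm and $R_0=1$. The remainder $1-\Gamma-RU$ has degrees in $\{K-k+1,\ldots,K\}$, and $[(1-\Gamma-RU)\nu]_{(k+1)K}\approx0$. By inequality (4) the remainder tends to 0. The same argument applies to $P$, and gives a polynomial $P'$ of bounded norm and degree with

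$$1-\Gamma\approx RU,\qquad P\approx P'U.$$

Consequently, for each fixed $t$,

$$(PH)_t\approx(P'R^{-1})_t. \tag{5}$$

Take a subsequence on which the signed total masses of $R_j$ and $U_i$ converge, to $r_j$ and $u_i$ say. The scalar polynomials with these coefficients satisfy

$$r(z)u(z)=1-\sum_lg(l)z^l,\qquad r_0=u_0=1,\qquad u(1)=0. \tag{6}$$

The last equality holds because the total mass of $U\nu$ tends to 0. Since $g(K)>0$, both $u_k$ and $r_{K-k}$ are non-zero. Let $N=\{j:r_j\neq0\}$. Coefficients outside their natural ranges are 0.

### A.3. Form of the factors

*Lemma 1.* We have $R_j\approx r_j\mu_j$ for all $j$, and

$$\mu_{j+i}\approx\mu_j\mu_i\qquad(j\in N,\ 0\leq i\leq k). \tag{7}$$

*Proof.* We show by induction on $m=0,\ldots,K$ that

(i) $[R_j]_m\approx r_j\mu_m$ for $j\geq m$,

(ii) $[U_i]_m\approx u_i\mu_m$ for $i\geq m$ and

(iii) $r_j\mu_j\mu_{m-j}\approx r_j\mu_m$ for $\max(1,m-k)\leq j<m$.

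The case $m=0$ is the definition of $r_j$ and $u_i$. For $m\geq1$ put $b_i=[U_i]_m-u_i\mu_m$ for $i\geq m$, and

$$a_j=\begin{cases}[R_j]_m-r_j\mu_m&\text{if } j\geq m,\\ r_j(\mu_j\mu_{m-j}-\mu_m)&\text{if }\max(1,m-k)\leq j<m,\\0&\text{otherwise.}\end{cases}$$

Fix $s$ with $m\leq s\leq K$. We claim that, for $1\leq j\leq s$,

$$[R_jU_{s-j}]_m\approx u_{s-j}(r_j\mu_m+a_j).$$

For $j\geq m$ this is immediate. For $j<m$ the left-hand side is $R_j[U_{s-j}]_{m-j}$, and the induction hypothesis applies to both factors; if $j<m-k$ both sides vanish.

Now take the part of degree $s$ in $RU\approx1-\Gamma$ and marginalize it to $m$ coordinates. Since $[\mu_s]_m=\mu_m$, equation (6) cancels the multiples of $\mu_m$ and leaves

$$b_s+\sum_{j\geq1}u_{s-j}a_j\approx0. \tag{8}$$

We have $a_j=0$ for $j>K-k$, and $b_s=0$ for $s>k$. Take $s=j+k$, with $j$ decreasing from $K-k$ to $\max(1,m-k)$. At each stage expression (8) reduces to $u_ka_j\approx0$. So every $a_j$ tends to 0, and then so does every $b_s$. This proves (i)–(iii), and the lemma follows. □

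### A.4. Reduction to a single word

Consider the equivalence relation on $\{1,\ldots,K\}$ that is generated by $i\sim j+i$ for $j\in N$ and $1\leq i\leq k$. Let $w_m$ be the least member of the class of $m$. Regard $w=w_1\cdots w_K$ as a word, and let $p_m$ be its prefix of length $m$. By construction

$$p_jp_i=p_{j+i}\qquad(j\in N,\ 0\leq i\leq k). \tag{9}$$

Fix a class, with least member $e$. We claim that $\mu_m\approx\mu_{m-e}\mu_e$ for all $m$ in the class. This is trivial for $m=e$. For a generating pair $i\sim j+i$ in the class, expression (7) gives

$$\mu_{j+i}-\mu_{j+i-e}\mu_e\approx\mu_j(\mu_i-\mu_{i-e}\mu_e).$$

So the claim holds for $i$ if and only if it holds for $j+i$, and it therefore holds throughout the class.

Let $\kappa_e$ be a conditional law, under $\mu_e$, of the last coordinate given the others. Turn a word into a probability measure by reading it from the left: at a letter $e$, draw the next observation from $\kappa_e$ given the preceding $e-1$ observations. Since $w_m\leq m$, this is well defined on concatenations of prefixes of $w$, and it sends such a concatenation to the product of the images of the prefixes. By the claim and induction on $m$, the image of $p_m$ is $\approx\mu_m$.

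Extend this map linearly, and give combinations of words the norm that sums the absolute coefficients. The map does not increase norms. With $R_w=\sum_jr_jp_j$ and $\Phi=R_w^{-1}$, lemma 1 gives

$$\limsup_{n\to\infty}\|(R^{-1})_t\|\leq\|\Phi_t\|$$

for each $t$. The series $\Phi$ does not depend on $n$. In view of expression (5), the next lemma contradicts expression (3) and completes the proof.

*Lemma 2.* $\|\Phi_t\|\to0$ as $t\to\infty$.

*Proof.* Put $U_w=\sum_iu_ip_i$ and $\Gamma_w=\sum_lg(l)p_l$. By equations (6) and (9),

$$R_wU_w=1-\Gamma_w,\qquad\Phi=U_w(1-\Gamma_w)^{-1}. \tag{10}$$

Let $\omega=p_k$. It occurs in $w$ at every offset in $N$, including $K-k\geq1$. Let $d$ be the least positive offset at which it occurs, and let $v=p_{d+k}$. The word $v$ has period $d$, and contains $\omega$ only at its two ends. Here and below, occurrences are of consecutive letters.

Call a word $x$ a *return* if $x\omega$ begins with $\omega$. A product of returns is a return, and if $x$ is a non-empty return then $x\omega$ has period $|x|$. The prefix $p_l$ is a return if $l\geq k$, or if $\omega$ has period $l$.

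For $j\in N\setminus\{0\}$, the word $p_j\omega=p_{j+k}$ begins with $v$, so $p_j$ is a return. Every word $x$ with non-zero coefficient in $\Phi$ is a product of such $p_j$. Hence $v$ occurs in $x\omega$ at the start of each factor, and every stretch of $2K$ letters of $x$ contains $v$.

*Case 1: for some $l\in S$, the power $p_l^{2K}$ does not contain $v$.* Then no word with non-zero coefficient in $\Phi$ contains $p_l^{2K}$. By equation (10), $\|\Phi_t\|$ is at most $\sum_i|u_i|$ times the probability that $\lfloor(t-k)/K\rfloor$ independent draws from $g$ include no $2K$ successive values equal to $l$. This tends to 0.

*Case 2: $p_l^{2K}$ contains $v$ for every $l\in S$.* Then $\omega$ has period $l$ whenever $l\in S$ and $l<k$. So every $p_l$ with $l\in S$ is a return. As $U_w=\Phi(1-\Gamma_w)$, every $p_i$ with $u_i\neq0$ is a return also.

Call a return $x$ *clean* if $x\omega$ does not contain $v$. A product $xy$ of returns is clean if and only if both factors are. Indeed $xy\omega$ begins with $x\omega$ and ends with $y\omega$, and an occurrence of $v$ that lay in neither would contain $\omega$ at an offset strictly between 0 and $d$. Deleting all words that are not clean is therefore a multiplicative map on combinations of returns.

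This map sends $R_w$ to 1. It sends $\Gamma_w$ to 0, since a clean $p_l$ would have clean powers. By equation (10) it sends $U_w$ to 1. So, if $i\geq1$ and $u_i\neq0$, the word $p_i\omega$ contains $v$, and $v$ has period $i$.

The theorem of Fine and Wilf (1965) states that a word with periods $i$ and $d$, and length at least $i+d-\gcd(i,d)$, has period $\gcd(i,d)$. It applies because $|v|=k+d\geq i+d$. Thus $\omega$ occurs in $v$ at offset $\gcd(i,d)$, and the minimality of $d$ shows that $d$ divides $i$.

It follows that $u(z)$ is a polynomial in $z^d$. Since $u(1)=0$, it vanishes at $\exp(2\pi{\rm i}/d)$. By equation (6), $d$ divides every element of $S$. Hence $d=1$, and $\omega$ consists of one letter repeated.

Next, the intervals $(j,j+k]$ for $j\in N$ cover $\{1,\ldots,K\}$. If $m$ were not covered, the terms of degree at least $m$ in equation (6) would give

$$u(z)\sum_{j\geq m}r_jz^j=-\sum_{l\geq m}g(l)z^l,$$

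which is false at $z=1$. So all of $w$ consists of one letter, and $\|\Phi_t\|$ is the absolute value of the coefficient of $z^t$ in $1/r(z)$.

By aperiodicity, the only zero of $1-\sum_lg(l)z^l$ in the closed unit disc is a simple zero at 1. That zero belongs to $u$. So $r$ has no zero in the disc, and the coefficients of $1/r$ tend to 0. □

## Appendix B: Proof of theorem 2 under condition 2

Call an age *live* if it belongs to $S$. With probability 1, a path of ages is live at least once in any $\ell$ successive times.

Let $\|\sigma\|=1$ and $\sigma_t=\sigma Q_t$, with positive and negative parts $\sigma_t^\pm$. By inequality (1), choose $J'$ such that $|\sigma_t|$ gives mass at most $\varepsilon/8$ to ages above $J'$, for all $t$. If $h_*>0$ take $J'=\infty$.

Choose $M$ such that, from any age at most $J'$, the path is live at $\ell$ successive times in $\{0,\ldots,M-1\}$ with probability at least $1/2$. This is possible because each new segment has a fixed positive chance of passing through $\ell$ consecutive elements of $S$. When $J'=\infty$, we also use the fact that a changepoint occurs within $\ell$ steps with probability at least $h_*$. Let $h_0>0$ be the infimum of $h$ over live ages at most $J'+M$.

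Define measures on the data by $z_s^\pm=\sum_jh(j)\sigma_s^\pm(\cdot,j)$. Mass can cancel only when it moves to age 1, so

$$\|\sigma_s\|-\|\sigma_{s+1}\|=2\|z_s^+\wedge z_s^-\|. \tag{11}$$

Let $n=LM$ and $\delta=\|\sigma D_n\|$. Over one of the $L$ blocks of length $M$, say from $t$ to $t+M$, the norm of $\sigma_s$ falls by at most $1/L$.

Run the process through this block from $\sigma_t^+$ and from $\sigma_t^-$. This gives positive measures $F^+$ and $F^-$ on the data and the path of ages. Their marginals for $(Y_{1:s},X_s)$ are $\sigma_s^\pm+\zeta_s$, where $\zeta_s$ is a common positive measure of mass at most $1/(2L)$. Each of $F^\pm$ has mass at most $(\|\sigma_t\|+\delta)/2$. Their data marginals have a common part of mass at least $(\|\sigma_t\|-\delta)/2$.

Construct a measure $\Pi$ by taking the data from this common part and attaching two paths of ages, one from the conditional law under each of $F^\pm$. The corresponding marginals of $\Pi$ are dominated by $F^\pm$. Let $A_s$ be the event that both paths have live ages at most $J'+M$ at time $s$. If both paths begin the block at ages at most $J'$, and the first is live at $\ell$ successive times, then some $A_s$ occurs. Therefore

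$$\sum_{s=t}^{t+M-1}\Pi(A_s)\geq\frac{\|\sigma_t\|-\delta}2-\frac{\|\sigma_t\|+\delta}4-\frac\varepsilon8 .$$

The measure of $Y_{1:s}$ under $\Pi$ restricted to $A_s$ is dominated by $h_0^{-1}\{z_s^\pm+\sum_j\zeta_s(\cdot,j)\}$, for both signs. By equation (11), $\Pi(A_s)\leq1/(h_0L)$. Hence

$$\|\sigma_n\|\leq\|\sigma_t\|\leq3\delta+\varepsilon/2+4M/(h_0L).$$

Taking $L\geq8M/(h_0\varepsilon)$ gives inequality (2) with $b=3$. □

## Appendix C: Proofs of theorems 1 and 3

In the proof of theorem 1, $E$ denotes expectation with $X_0$ drawn from $\lambda$. For a square integrable function $f$ of $X_0$, define

$$f_n=E(f\mid Y_{1:n},X_n),\qquad m_n=E(f\mid Y_{1:n}),\qquad V_n=E\{(f_n-m_n)^2\mid Y_{1:n}\}.$$

The Markov property gives $f_{n+1}=E(f_n\mid Y_{1:n+1},X_{n+1})$, so $V_n$ is a supermartingale. If $f={\rm d}\pi/{\rm d}\lambda$, then $m_n$ is the likelihood ratio of the data and $f_n/m_n={\rm d}\pi_n/{\rm d}\lambda_n$. Thus $V_0=\chi^2(\pi,\lambda)$ and

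$$2E_\pi\,d_{\rm TV}(\pi_n,\lambda_n)=E|f_n-m_n|\leq E(V_n^{1/2}). \tag{12}$$

For another use of variance decay in filter stability see Kim and Mehta (2024).

*Proof of theorem 1, part (a).* Take $n$ and $b$ from theorem 2 with $\varepsilon=1/2$ and $J=\infty$. We show that

$$E(V_n^{1/2})\leq(1-c)V_0^{1/2} \tag{13}$$

for some $c>0$ depending only on $b$. We may centre and scale $f$ to have mean 0 and variance 1. Suppose that inequality (13) fails. Since

$$1=E(f-f_n)^2+E(V_n)+E(m_n^2),$$

each of $E(f-f_n)^2$, $E(m_n^2)$ and $E(V_n^{1/2}-1)^2$ is at most $2c$. By the Cauchy–Schwarz inequality, $E|V_n-1|$ and $E|f^2-f_n^2|$ are $O(c^{1/2})$, with absolute constants.

Apply inequality (2) to $\sigma=f\lambda$. Here $\|\sigma D_n\|=E|m_n|=O(c^{1/2})$, and $\|\sigma Q_n\|=E|f_n|\geq\|\sigma\|-O(c^{1/2})$. So $E|f|=O\{(1+b)c^{1/2}\}$.

Now apply it to $\sigma=(f^2-1)\lambda$. We have

$$E(f^2\mid Y_{1:n})=V_n+m_n^2+E\{(f-f_n)^2\mid Y_{1:n}\},$$

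so $\|\sigma D_n\|=O(c^{1/2})$. Also $\|\sigma Q_n\|\geq E|f_n^2-1|-2c\geq\|\sigma\|-O(c^{1/2})$. So $E|f^2-1|=O\{(1+b)c^{1/2}\}$.

But $|x|+|x^2-1|\geq1$ for all real $x$. This is a contradiction for small $c$, and proves inequality (13). That inequality holds for every history and every $\lambda$, so it can be applied conditionally to successive blocks of $n$ observations. Together with the supermartingale property and inequality (12), this proves part (a). □

*Proof of theorem 1, part (b).* Under condition 1 this follows from part (a). Under condition 2, scale $f={\rm d}\pi/{\rm d}\lambda$ to lie in $[0,1]$. Given $\varepsilon$, use inequality (1) to choose $J'$ with $\sup_t\Pr(X_t>J')\leq\varepsilon$. Take $n$ from theorem 2 for $\varepsilon$ and $J'$, with $b=3$.

The sequence $m_t$ is a martingale in $[0,1]$. So among the first $L$ blocks of length $n$ there is one with $E(m_{t+n}-m_t)^2\leq1/L$. Conditionally on $Y_{1:t}$, apply inequality (2) to the part of $(f_t-m_t)\lambda_t$ on ages at most $J'$. The remaining part has expected norm at most $\varepsilon$. This gives

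$$E(V_{t+n})\leq E|f_{t+n}-m_t|\leq5\varepsilon+3L^{-1/2}.$$

As $E(V_s)$ is non-increasing, the same bound holds for all $s\geq Ln$. Since $\varepsilon$ and $L$ are arbitrary, inequality (12) completes the proof. □

*Proof of theorem 3.* For $t<2W$ the output is exact. Otherwise it comes from a copy that was started at a time $s\leq t-W$ from the uniform law $\lambda$ on $\{1,\ldots,J\}$. Condition on $Y_{1:s}$. The quantity

$$2E_\pi\,d_{\rm TV}(\pi_n,\lambda_n)=\|\pi Q_n-(\pi D_n)\otimes\lambda_n\|$$

is convex in $\pi$. Split the exact filter at time $s$ into its parts on ages at most $J$ and above $J$. After normalization the first has density at most $J$ with respect to $\lambda$. The second has expected mass at most $\sum_{j>J}\bar G(j)$. By theorem 1,

$$E\,d_{\rm TV}(\pi_t,\hat\pi_t)\leq\sum_{j>J}\bar G(j)+J\varepsilon_W.$$

Choose first $J$ and then $W$. If $h_*>0$, then $\bar G$ decays at least geometrically and the last term can be replaced by $BJ^{1/2}\rho^W$. This gives the logarithmic order. □

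## Appendix D: Proof of theorem 4

Since $-\log\{1-h(j)\}\leq2a/j$, we have $\Delta\leq\exp(14a)$.

*The likelihood.* Put $q=\alpha/16$. In a base model, a segment reads $1000\ldots$ with probability $1-q$, and $0200\ldots$ with probability $q$. A symbol 2 reveals that the age is 2. Let $\nu^*$ be the law of all later data after such a symbol.

Call a segment, or a particle, *silent* if its data so far are the single symbol 0. Call it *plain* if they are 1 or 02 followed by any number of 0s. Now perturb the base model. A plain segment emits 2 with probability $\eta$ at each step. It then becomes a *mimic*, whose further symbols follow $\nu^*$.

Over a fixed horizon, let $\eta\to0$. The outcome of SRC is continuous in distribution as a function of the weights. By induction over time, the law of the data and the weighted particles converges. In the limit the data follow the base model, and the updates are those for $\eta=0$, with one exception: if a 2 arrives when there is no silent particle and no mimic, the unique plain particle becomes a mimic of weight 1. There is never more than one mimic, and its predictive distribution is the true predictive distribution of the data. We analyse this limit.

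*Resets.* Consider times after the first non-zero symbol. On seeing a 0, the exact odds $o$ of a silent segment change to at most $q(1+o)$. They therefore stay below $2q$, and the true predictive probability of a 0 is at least $1/4$.

If the silent particle has weight at most $1/2$, the normalizing constant for a 0 is thus at least $1/16$. The new silent particle has weight at most $8q=\alpha/2$ before resampling, and at most $\alpha/(1-\alpha)\leq1/2$ afterwards. By induction, each silent particle is deleted with probability at least $1/2$. We can therefore construct independent fair coins $\xi_t$, independent of the data, such that $\xi_t=1$ forces this deletion at time $t$.

Call $t$ a *reset* if $Y_t=2$ and $\xi_{t-1}=1$. The gaps between resets are independent and identically distributed, with finite mean. At a reset the filter consists of one mimic. Its ages $A_1,A_2,\ldots$ at successive resets form a Markov chain.

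*Mimics have infinite mean lifetime.* Start at a reset with age $j$. Let $w_t$ be the weight of the mimic $t$ steps later, before resampling. Until it first falls below $\alpha$, the process

$$\bar G(j+t)/\{\bar G(j)\,w_t\}$$

is a supermartingale starting from 1. For the update this holds because the mimic predicts with the true law. For resampling it holds because the total weight before normalization has mean 1. By the maximal inequality, the weight falls below $\alpha$ by age $8j$ with probability at most $\alpha\Delta\leq1/4$.

For large $j$, a reset occurs between $3j$ and $7j$ steps later with probability at least $3/4$. So with probability at least $1/2$ the mimic reaches a reset at an age of at least $4j$. Repeating this, it lives a further $(4^i-1)j$ steps with probability at least $2^{-i}$, and its mean lifetime is infinite. From a small age it can reach a large age with positive probability, through resets at every second step, so the conclusion holds for all $j$.

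By Wald's identity, the expected number of resets before the mimic is replaced is infinite. The chain $(A_i)$ cannot revisit a state before then. So every state is null recurrent or transient, and $\Pr(A_i<j)\to0$ as $i\to\infty$, for each $j$.

*The error.* While a mimic of age at least $j$ is alone, the expected weight of a new particle is at most $2a/j$. The mimic therefore stays alone for $T$ steps with probability at least $1-2aT/(\alpha j)$.

Call a time *good* if the filter is a single particle of age at least $j$. The expected fraction of the first $n$ times that are not good is at most

$$\frac1n\sum_{t=1}^n\Pr\{\text{no reset in }(t-T,t]\}+\frac Tn\sum_{i=1}^n\Pr(A_i<j)+\frac{2aT^2}{\alpha j}.$$

Choose $T$, then $j$ and then $n$ so that this is below $\varepsilon/3$, with $\sum_{i\geq j}\bar G(i)<\varepsilon/3$. Then choose $\eta>0$ so small that the expected fraction is below $2\varepsilon/3$ in the perturbed model.

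At a good time, ${\rm KSD}_t\geq1-\pi_t(X_t\geq j)$. For any likelihood, $E\{\pi_t(X_t\geq j)\}=\Pr(X_t\geq j)<\varepsilon/3$. Averaging over $t$ proves the theorem. □
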